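\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Cov}{\text{Cov}}
\newcommand{\Var}{\text{Var}}
\newcommand{\E}{\text{E}}
\allowdisplaybreaks

\begin{document}
\title{Exact optimal batch sizes for variance estimators in MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We expand the mean squared error of generalized overlapping batch means estimators, with an explicit remainder valid for every batch size and with no strong invariance principle. We then locate the minimizer of the true finite sample mean squared error. For a set of run lengths of density one, it is exactly the usual $n^{1/3}$ formula rounded to the nearest admissible integer. Further, a batch size computed from the same Markov chain run attains the optimal mean squared error asymptotically and, under faster mixing, equals the exact minimizer with probability tending to one along that set. The first-order formula, the rounding property, and exact recovery hold once a single dependence exponent exceeds 2, 3, and 5, respectively. Examples show that none of these thresholds can be lowered.
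\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) average is of limited use without a standard error. Let $\{X_t\}$ be a Harris ergodic Markov chain on a Polish space $\mathsf X$, with kernel $P$ and invariant distribution $F$. For $g:\mathsf X\to\mathbb R^p$, put $Y_t=g(X_t)$, $\theta=\E_Fg$, and $\bar Y=n^{-1}\sum_{t=1}^nY_t$. Standard errors come from the central limit theorem
\[
\sqrt n(\bar Y-\theta)\xrightarrow{d}N_p(0,\Sigma),\qquad \Sigma=\sum_{k\in\mathbb Z}R(k),\qquad R(k)=\E_F(Y_t-\theta)(Y_{t+k}-\theta)^T .
\]
Estimators of $\Sigma$ such as overlapping batch means (OBM) depend on an integer batch size $b$, commonly chosen to make the mean squared error (MSE) small.

Write $\Gamma=-\sum_k|k|R(k)$ and $V_{ij}=\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2$. For the generalized OBM estimator $\hat\Sigma_w$, the main theorem of \citet{lvf} states that
\begin{equation}\label{eq:lvf}
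\text{MSE}(\hat\Sigma_{w,ij})=\frac{C^2\Gamma_{ij}^2}{b^2}+SV_{ij}\frac bn+o\Big(\frac bn\Big)+o\Big(\frac1b\Big),
\end{equation}
where $C$ and $S$ depend on the lag window. Minimizing the first two terms gives a batch size $b_{opt}$ proportional to $n^{1/3}$. However, \eqref{eq:lvf} does not locate the minimizer of the true MSE, because at $b_{opt}$ the last remainder may exceed both leading terms. Its hypotheses include a strong invariance principle with error $Dn^{1/2-\lambda}$ and $\E D^4<\infty$, and they force $b$ to grow faster than $n^{1-2\lambda}$. That paper also leaves open the analysis of batch sizes computed from the same run.

Our results are governed by one exponent. For a chain that is polynomially ergodic of order $\xi$, with $\E_F\|g\|^r<\infty$, it is $\tau=\xi(1-4/r)$. For a geometrically ergodic chain with $r>4$, every $\tau$ is allowed.
\begin{enumerate}
\item For $\tau>1$ we expand the MSE with an explicit remainder for all $1\le b\le n$. For $\tau>2$ and piecewise linear windows, this gives \eqref{eq:lvf} with $o(1/b^2)$ in place of $o(1/b)$.
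\item For $\tau>3$ the exact minimizer of the MSE is $b_{opt}$ rounded, for a set of $n$ of density one.
\item For $\tau>2$ a batch size computed from the same run has asymptotically the same MSE as the exact minimizer. For $\tau>5$ it equals the exact minimizer with probability tending to one, along the same set of $n$.
\end{enumerate}

First-order formulas like \eqref{eq:lvf} have a long history. \citet{andrews} treats spectral variance estimators with summable fourth cumulants, which he derives from a mixing condition corresponding to $\tau>3$. He also shows that plug-in bandwidths preserve a truncated MSE. See \citet{kunsch} and \citet{nordman} for block bootstraps, and \citet{song}, \citet{fj}, and \citet{vf} for batch means. \citet{mns} bound moments of the OBM error for uniformly ergodic chains and bounded $g$.

The most precise earlier result we know is due to \citet{nl}. For the moving block bootstrap applied to smooth functions of means, they show that the exact minimizer is $b_{opt}+O(1)$. They assume at least $12+\delta$ moments and $\sum_kk^{11}\alpha(k)^{\delta/(12+\delta)}<\infty$, where $\alpha$ is the strong mixing coefficient. They also show that the selector of \citet{pw} is within $O_P(1)$ of the exact minimizer, and identify this as the best possible rate. For means, we replace the unspecified $O(1)$ by $1/2+o(1)$, using $4+\delta$ moments and the sharp mixing exponent. For OBM estimators, we replace the $O_P(1)$ selection error by equality.

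Section~\ref{sec:obm} gives the MSE expansion and the exact optimal batch sizes. Section~\ref{sec:practice} treats selection from data. Section~\ref{sec:examples} has three examples, two of which show that the thresholds are sharp, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.

\section{Generalized OBM estimator}\label{sec:obm}

A lag window of width $b\le n$ is an even function $w:\mathbb Z\to\mathbb R$ with $w(k)=0$ for $|k|\ge b$. Put $\Delta_1w(k)=w(k-1)-w(k)$, $\Delta_2w(k)=w(k-1)-2w(k)+w(k+1)$, and $\bar Y_l(k)=k^{-1}\sum_{t=1}^kY_{l+t}$. The estimator, which goes back to \citet{damerdji}, is
\[
\hat\Sigma_w=\frac1n\sum_{k=1}^b\sum_{l=0}^{n-k}k^2\Delta_2w(k)\big(\bar Y_l(k)-\bar Y\big)\big(\bar Y_l(k)-\bar Y\big)^T .
\]
It is linear in $w$. We write $\hat\Sigma_B(b)$ when $w$ is the Bartlett window $(1-|k|/b)_+$.

The \emph{span} of integers $t_1,\dots,t_h$ is $1+\max t_l-\min t_l$.

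\begin{assumption}\label{ass}
The process $\{Y_t\}$ is strictly stationary with finite fourth moments. For some $K<\infty$ and $\tau>1$, every joint cumulant of $Y^{(i_1)}_{t_1},\dots,Y^{(i_h)}_{t_h}$ with $h\in\{2,4\}$ is at most $Kd^{-\tau}$ in absolute value, where $d$ is the span of $t_1,\dots,t_h$.
\end{assumption}

The chain is polynomially ergodic of order $\xi$ if $\|P^k(x,\cdot)-F\|_{TV}\le M(x)k^{-\xi}$ with $\E_FM<\infty$.

\begin{lemma}\label{lem:mix}
Let $\{X_t\}$ be stationary and polynomially ergodic of order $\xi$, and let $\E_F\|g\|^r<\infty$ for some $r>4$ with $\tau=\xi(1-4/r)>1$. Then Assumption~\ref{ass} holds with this $\tau$.
\end{lemma}

Define
\[
\beta_w=\sum_k\big(w(k)-1\big)R(k),\qquad \Lambda_h(b)=\sum_{d\ge1}(d\wedge b)^hd^{-\tau}.
\]
The order of $\Lambda_h(b)$ is $b^{h+1-\tau}$ if $\tau<h+1$, $\log b$ if $\tau=h+1$, and $1$ if $\tau>h+1$.

\begin{theorem}\label{thm:mse}
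Let Assumption~\ref{ass} hold. Let $1\le b\le n$, and let $w$ be a lag window of width $b$ with $\max_k|w(k)|\le W$ and $\sum_k(\Delta_1w(k))^2\le W$. Then
\begin{align*}
\text{Bias}(\hat\Sigma_{w,ij})&=\beta_{w,ij}+O\Big(\frac bn\Big),\\
\Var(\hat\Sigma_{w,ij})&=\frac{V_{ij}}n\sum_kw(k)^2+O\Big(\frac{\Lambda_2(b)}n+\frac{b^2}{n^2}\Big),\\
\text{MSE}(\hat\Sigma_{w,ij})&=\beta_{w,ij}^2+\frac{V_{ij}}n\sum_kw(k)^2+O\Big(\frac{\Lambda_2(b)+b|\beta_{w,ij}|}n+\frac{b^2}{n^2}\Big).
\end{align*}
The implied constants depend only on $K$, $\tau$, and $W$.
\end{theorem}

All windows of \citet{lvf} qualify, since their condition $\sum_{k=1}^b(\Delta_2w(k))^2=O(b^{-2})$ gives $\max_k|\Delta_1w(k)|=O(b^{-1/2})$. Their mixing and moment hypothesis amounts to $\tau>1$. When $\tau\le2$, the remainder in Theorem~\ref{thm:mse} need not be negligible. Theorem~\ref{thm:shot} shows that for $\tau<2$ the usual variance formula can fail without some further hypothesis, such as their condition on $D$.

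From now on we use piecewise linear windows, which are the cheapest to compute. Fix an integer $q\ge1$ and real numbers $c_1,\dots,c_q$ with sum one. For $b$ a multiple of $q$, let
\[
\varphi(x)=\sum_{h=1}^qc_h\Big(1-\frac{q|x|}h\Big)_+,\qquad w_b(k)=\varphi(k/b),\qquad \hat\Sigma(b)=\hat\Sigma_{w_b}=\sum_{h=1}^qc_h\hat\Sigma_B(hb/q).
\]
Put $C=\sum_hc_hq/h$ and $S=\int\varphi^2$. For $\tau>2$,
\begin{equation}\label{eq:window}
\beta_{w_b}=\frac{C\Gamma}b+O(b^{1-\tau}),\qquad \sum_kw_b(k)^2=Sb+\frac1{6b}\int(\varphi')^2 .
\end{equation}
The first relation holds because $\varphi$ is Lipschitz and equals $1-C|x|$ for $|x|\le1/q$. The second follows by integrating $\varphi(x/b)^2$ over unit intervals. So for $\tau>2$, \eqref{eq:lvf} holds with remainder $o(b/n)+o(1/b^2)$ whenever $b\to\infty$ and $b/n\to0$.

Fix weights $a_{ij}\ge0$, which may select one entry, the diagonal, or the whole matrix. Define
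\[
\mathcal M_n(b)=\sum_{i,j}a_{ij}\,\text{MSE}\big(\hat\Sigma_{ij}(b)\big),\qquad G=\sum_{i,j}a_{ij}\Gamma_{ij}^2,\qquad V=\sum_{i,j}a_{ij}V_{ij}.
\]
Let $\mathcal B_n$ be the set of multiples of $q$ in $[\log\log n,\ n/\log n]$. These limits only encode $b\to\infty$ and $n/b\to\infty$. An \emph{exact optimal batch size} $b^*$ is any minimizer of $\mathcal M_n$ over $\mathcal B_n$.

\subsection{Bartlett and lugsail}

Suppose $C\neq0$. This covers the Bartlett window ($q=1$, $C=1$, $S=2/3$) and the lugsail window $2(1-|x|)_+-(1-3|x|)_+$ of \citet{vf} ($q=3$, $C=-1$, $S=46/27$). Let
\begin{equation}\label{eq:bopt}
b_{opt}=\Big(\frac{2C^2G}{SV}\,n\Big)^{1/3},
\end{equation}
and let $b^\circ$ be a multiple of $q$ nearest to $b_{opt}$. Rounding is ambiguous near the midpoints between multiples of $q$, so define
\[
\mathcal N=\big\{n:\ \text{dist}(b_{opt},\,q\mathbb Z+q/2)>(\log n)^{-1/2}\big\}.
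\]
This set has density one, because $cn^{1/3}$ is uniformly distributed modulo $q$ for every $c>0$ \citep[Chapter 1]{kn}. Finally, put $\epsilon_n=n^{-1/3}\Lambda_3(n^{1/3})$. Its order is $n^{(3-\tau)/3}$ for $\tau<4$, $n^{-1/3}\log n$ for $\tau=4$, and $n^{-1/3}$ for $\tau>4$.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass} hold with $\tau>2$, and let $C\ne0$, $G>0$, and $V>0$. Then
\[
|b^*-b_{opt}|\le \frac q2+O(\epsilon_n).
\]
This bound is uniform over processes with given $K$ and $\tau$ and with $G$ and $V$ bounded away from zero. In particular, if $\tau>3$, then for all large $n\in\mathcal N$ the exact optimal batch size is unique and $b^*=b^\circ$.
\end{theorem}

Near the optimum, the MSEs of neighboring batch sizes differ by $O(n^{-4/3})$, far less than the remainder in Theorem~\ref{thm:mse}. The proof therefore expands the increment $\mathcal M_n(b+q)-\mathcal M_n(b)$ directly. The conclusion also survives a change of normalization or of starting distribution.

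\begin{proposition}\label{prop}
The bound on $|b^*-b_{opt}|$ in Theorem~\ref{thm:exact}, and its consequence for $\tau>3$, remain true after either of the following changes.
\begin{enumerate}
\item[(a)] The estimator $\hat\Sigma_B(b)$ is replaced by the moving block bootstrap estimator
\[
\frac b{n-b+1}\sum_{l=0}^{n-b}\big(\bar Y_l(b)-\check Y\big)\big(\bar Y_l(b)-\check Y\big)^T,
\]
where $\check Y$ is the average of the $\bar Y_l(b)$.
\item[(b)] In the setting of Lemma~\ref{lem:mix} with $\tau>8$, the MSE is computed under $X_0\sim\nu$, where $\int M\,d\nu<\infty$ and $\sup_t\E_\nu\|Y_t\|^r<\infty$.
\end{enumerate}
\end{proposition}

\subsection{Flat-top}

The flat-top estimator $2\hat\Sigma_B(b)-\hat\Sigma_B(b/2)$ has $q=2$, $C=0$, and $S=4/3$, so \eqref{eq:bopt} returns zero. Bandwidths of logarithmic order are known to suit flat-top spectral estimators under geometric decay \citep{pr,politis}. Theorem~\ref{thm:mse} is precise enough to locate the exact minimizer.

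\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold with $\tau>3$. Suppose $R_{ii}(k)=\int x^{|k|}\mu(dx)$ for a finite measure $\mu$ on $[0,1)$ whose support has maximum $\varrho\in(0,1)$. If $\mathcal M_n$ is the MSE of entry $(i,i)$ of the flat-top estimator, then
\[
b^*\sim\frac{\log n}{\log(1/\varrho)},\qquad \mathcal M_n(b^*)\sim\frac{8\Sigma_{ii}^2}{3\log(1/\varrho)}\,\frac{\log n}n .
\]
If also $\mu(\{\varrho\})>0$, then $b^*=(\log n-2\log\log n)/\log(1/\varrho)+O(1)$.
\end{corollary}

Such a representation of $R_{ii}$, with $\varrho<1$, holds for reversible geometrically ergodic chains with nonnegative spectrum.

\section{Batch sizes in practice}\label{sec:practice}

We now estimate $b^*$ from the same $n$ draws that are used to estimate $\Sigma$. Truncated pilot estimators are standard \citep{nw}. To control the untruncated MSE with few moments, we combine them with the median device of \citet{ny}.

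Let $J=2\lceil\log n\rceil+1$ and $N=\lfloor n/(2J)\rfloor$. Cut the first $2JN$ draws into segments of length $N$ and keep every other segment. Choose an integer pilot lag $m\to\infty$ with $m^3\log n/n\to0$. On each retained segment compute
\[
\tilde\Sigma=m\hat\Sigma_B(m)-(m-1)\hat\Sigma_B(m-1),\qquad \tilde\Gamma=m\big(\hat\Sigma_B(m)-\tilde\Sigma\big).
\]
Substitute these into \eqref{eq:bopt}, keeping the full run length $n$, and return zero if the estimate of $V$ is not positive. Let $\tilde b$ be the median of the $J$ results, and let $\hat b$ be a multiple of $q$ in $[q,\sqrt n]$ nearest to $\tilde b$. The total cost is linear in $n$. Put
\[
\zeta_n=m^{2-\tau}+(m^3\log n/n)^{1/2}.
\]

\begin{theorem}\label{thm:data}
Let the conditions of Theorem~\ref{thm:exact} hold.
\begin{enumerate}
\item[(a)] We have $\hat b-b^*=O_P(1+\epsilon_n+n^{1/3}\zeta_n)$.
\item[(b)] If $\tau>5$ and $m=\lceil n^{1/9}/\log n\rceil$, then $\Pr(\hat b\ne b^*)\to0$ along $\mathcal N$, and $\Pr(|\hat b-b^*|>q)\to0$ along all $n$. In the setting of Lemma~\ref{lem:mix}, both probabilities are $O(n^{-\xi}(\log n)^{\xi+1})$.
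\item[(c)] In the setting of Lemma~\ref{lem:mix}, for every $\tau>2$,
\[
\frac{\sum_{i,j}a_{ij}\E\big(\hat\Sigma_{ij}(\hat b)-\Sigma_{ij}\big)^2}{\min_{b\in\mathcal B_n}\mathcal M_n(b)}\to1 .
\]
\end{enumerate}
\end{theorem}

The pilot lag in part (b) is also allowed in part (c), and it requires no knowledge of $\xi$ or $r$.

\section{Examples}\label{sec:examples}

In this section $p=1$ and $a_{11}=1$. The window is Bartlett unless stated otherwise.

\subsection{Auto-regressive example}

Let $Y_t=\phi Y_{t-1}+e_t$ be stationary, with standard normal errors and $0<\phi<1$. Assumption~\ref{ass} holds for every $\tau$, and $\Gamma/\Sigma=-2\phi/(1-\phi^2)$. For all large $n\in\mathcal N$, the exact optimal batch size is the integer nearest to $\{6\phi^2n/(1-\phi^2)^2\}^{1/3}$. The same holds from any fixed starting point. For the stationary chain and the flat-top window, $b^*=(\log n-2\log\log n)/\log(1/\phi)+O(1)$.

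\subsection{A shot noise chain}

Fix $r>4$, $\xi>0$, and $\sigma>\tau=\xi(1-4/r)$. We use a signed version of the classical infinite-server Poisson model. Put $\nu_L=L^{-2-\xi-(\sigma-\tau)}$ and $h_L=L^{\xi/r}$. Independently for each time $t$, length $L\ge1$, and sign $\pm$, a Poisson$(\nu_L/2)$ number of pulses is born. Each has height $\pm h_L$ and is alive at times $t,\dots,t+L-1$. The state $X_t$ records the signs, lengths, and ages of the living pulses, and $g(X_t)$ is the sum of their heights.

\begin{theorem}\label{thm:shot}
This chain is polynomially ergodic of order $\xi$, and $\E_F|g|^r<\infty$. In both cases below, $0<\Sigma<\infty$ and $-\infty<\Gamma<0$.
\begin{enumerate}
\item[(a)] If $\max(\tau,1,2-2\xi/r)<\sigma<2$, then $\Var(\hat\Sigma_B(b))\asymp b^{3-\sigma}/n$ uniformly over $\mathcal B_n$. Moreover, $b^*\asymp n^{1/(5-\sigma)}=o(b_{opt})$.
\item[(b)] If $\max(\tau,2)<\sigma<3$, then $b_{opt}-b^*\asymp n^{(3-\sigma)/3}\to\infty$.
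\end{enumerate}
\end{theorem}

Thus the $n^{1/3}$ law can fail for every pair $(\xi,r)$ with $\tau<2$, and the rounding property can fail for every pair with $\tau<3$. Letting $\sigma\downarrow\tau$ shows that the exponent of $\epsilon_n$ is sharp for $2<\tau<3$.

\subsection{Gaussian moving averages}

When $\tau<5$, no procedure recovers $b^*$ uniformly under Assumption~\ref{ass}.

\begin{theorem}\label{thm:lower}
Let $2<\tau<5$. There are constants $K,c>0$ with the following property. For all large $n$ and every function $\check b$ of $Y_1,\dots,Y_n$, some finite-order Gaussian moving average satisfies Assumption~\ref{ass}, $\Sigma\ge1$, $|\Gamma|\ge1$, and
\[
\Pr\big(|\check b-b^*|\ge c\,n^{(5-\tau)/(6\tau-3)}\big)\ge1/4 .
\]
\end{theorem}

Theorem~\ref{thm:data}(a) with $m\asymp n^{1/(2\tau-1)}$ attains this rate up to a factor $\sqrt{\log n}$.

\section{Discussion}\label{sec:disc}

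For geometrically ergodic chains with slightly more than four moments, rounding is asymptotically the only error in the batch size formula \eqref{eq:bopt}. The optimal integer can also be found without a separate pilot run.

Several questions remain. We have not settled the boundary cases $\tau=2,3,5$. The thresholds 2 and 3 are sharp among polynomially ergodic chains. The threshold 5 is proved sharp only under Assumption~\ref{ass}, and a lower one may hold on a class of chains with fixed ergodicity constants. Nonoverlapping batch means are not covered, since their MSE also depends on the remainder of $n$ modulo $b$. Finally, the pilot lag in Theorem~\ref{thm:data} was chosen for the asymptotic argument and would need tuning at moderate run lengths.

\appendix
\section*{Appendix}

Throughout we take $\theta=0$. We write $\lesssim$ for inequality up to a constant factor, and $\|Z\|_s$ for the $L^s$ norm of a random variable $Z$.

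\section{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
This is the standard largest-gap argument; compare \citet[Lemma 1]{andrews}. By the Markov property, $\alpha(k)\le k^{-\xi}\E_FM$. If $d=1$, use H\"older's inequality. Otherwise the ordered times have a gap of length $k\ge(d-1)/3$.

Replacing the variables to the right of the gap by an independent copy makes the cumulant zero. By the moment formula for cumulants, it is therefore enough to bound $\Cov(U,U')$, where $U$ is a product of $h$ variables on the left, $U'$ is a product of $h'$ variables on the right, and $h+h'\le4$. The inequality of \citet{davydov} gives
\[
|\Cov(U,U')|\lesssim\alpha(k)^{1-(h+h')/r}\|U\|_{r/h}\|U'\|_{r/h'}\lesssim d^{-\tau}.\qedhere
\]
\end{proof}

Let $H=I_n-\mathbf 1\mathbf 1^T/n$ and $Y^{(i)}=(Y_1^{(i)},\dots,Y_n^{(i)})^T$. Let $\mathcal C=[1,b]^2\cup[n-b+1,n]^2$.

\begin{lemma}\label{lem:matrix}
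For a window $w$ of width $b\le n$, we have $n\hat\Sigma_{w,ij}=(Y^{(i)})^THAHY^{(j)}$, where
\begin{equation}\label{eq:A}
A_{st}=w(s-t)-w(s\vee t)-w(n+1-s\wedge t).
\end{equation}
Moreover, $|(HAH)_{st}-w(s-t)|\lesssim\|w\|_\infty\big(1\{(s,t)\in\mathcal C\}+b/n\big)$.
\end{lemma}

\begin{proof}
Let $s\le t$ and $k\le n$. There are $(k-(t-s))_+$ intervals of $k$ integers containing $s$ and $t$. Of these, $(k-t)_+$ contain $0$, $(k-(n+1-s))_+$ contain $n+1$, and none contains both. The others are the batches containing $s$ and $t$. Since $\sum_{k=1}^b\Delta_2w(k)(k-x)_+=w(x)$ for integers $x\ge0$, we obtain \eqref{eq:A}.

The last two terms of \eqref{eq:A} vanish outside $\mathcal C$. Hence the absolute row sums of $A$ are at most $4b\|w\|_\infty$, and the entries of $HAH-A$ are at most $12b\|w\|_\infty/n$ in absolute value.
\end{proof}

Fix $i,j$, and let $\kappa(s,t,u,v)$ be the joint cumulant of $Y_s^{(i)},Y_t^{(j)},Y_u^{(i)},Y_v^{(j)}$. Then
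\begin{align}
c(s,t,u,v)&:=\Cov\big(Y_s^{(i)}Y_t^{(j)},Y_u^{(i)}Y_v^{(j)}\big)\nonumber\\
&=R_{ii}(u-s)R_{jj}(v-t)+R_{ij}(v-s)R_{ji}(u-t)+\kappa(s,t,u,v).\label{eq:c}
\end{align}
Put $\rho(x)=\sum_h\{R_{ii}(h)R_{jj}(h+x)+R_{ij}(h)R_{ji}(h+x)\}$. Then $\sum_x\rho(x)=V_{ij}$ and $|\rho(x)|\lesssim(1+|x|)^{-\tau}$. For windows $w,w'$, define
\[
\mathcal G(w,w')=\sum_x\rho(x)\sum_tw(t)w'(t+x),\qquad \mathcal K(w,w')=\sum_{t,u,v}w(t)w'(v-u)\kappa(0,t,u,v).
\]
By \eqref{eq:c}, $\mathcal G+\mathcal K=\sum_{t,u,v}w(t)w'(v-u)c(0,t,u,v)$.

The number of triples $(t,u,v)$ for which $0,t,u,v$ have span $d$ is
\begin{equation}\label{eq:count}
\begin{cases}
O(d^2)&\text{in all},\\
O(d\,(d\wedge b))&\text{with }|t|<b,\\
O((d\wedge b)^2)&\text{with }|t|<b\text{ and }|v-u|<b.
\end{cases}
\end{equation}
The first count holds because some pair of the four points is at distance exactly $d-1$. It implies the other two when $d\le2b$. When $d>2b$, each $t$ with $|t|<b$ leaves $O(d)$ choices of $(u,v)$. Fixing also $v-u\in(-b,b)$ leaves two choices.

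\begin{lemma}\label{lem:cov}
Under Assumption~\ref{ass}, for windows $w,w'$ of width $b\le n$,
\[
\Cov(\hat\Sigma_{w,ij},\hat\Sigma_{w',ij})=\frac{\mathcal G(w,w')+\mathcal K(w,w')}n+O\Big(\|w\|_\infty\|w'\|_\infty\frac{b^2+\Theta}{n^2}\Big),
\]
where $\Theta=\sum_{d\ge1}\min\{b^2d,\ n(d\wedge b)^2\}\,d^{-\tau}$. Always $\Theta\le n\Lambda_2(b)$. Further, $\Theta\lesssim b^2$ if $\tau>2$, and $\Theta\lesssim b^2n^{2-\tau}$ if $\tau<2$.
\end{lemma}

\begin{proof}
The bounds on $\Theta$ follow from its definition. Assume $\|w\|_\infty=\|w'\|_\infty=1$. By Lemma~\ref{lem:matrix}, $n^2$ times the covariance is
\[
\sum_{s,t,u,v=1}^n(HAH)_{st}(HA'H)_{uv}\,c(s,t,u,v).
\]
First replace the two matrices by $w(s-t)$ and $w'(u-v)$. A configuration of span $d$ then appears through $(n-d+1)_+$ translates. Replacing this number by $n$ changes it by at most $d\wedge n$, and produces $n(\mathcal G+\mathcal K)$.

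If $(s,t)\in\mathcal C$, then $|s-t|<b$, and $s$ takes at most $2b$ values. Also $c(s,t,u,v)=c(u,v,s,t)$. So the total error of both replacements is $O(T_1+T_2+T_3)$, where
\[
T_1=\sum_{|t|<b,\,|v-u|<b}(b+d\wedge n)|c|,\qquad T_2=b\sum_{|t|<b,\ d\le n}|c|,\qquad T_3=\frac{b^2}n\sum_{d\le n}|c| .
\]
Here the sums are over $(t,u,v)$, $c=c(0,t,u,v)$, and $d$ is the span of $0,t,u,v$.

Consider the cumulant term of \eqref{eq:c}. By \eqref{eq:count}, the coefficients of $d^{-\tau}$ in $T_1,T_2,T_3$ are bounded, up to constants, by
\[
(b+d\wedge n)(d\wedge b)^2,\qquad bd(d\wedge b)1\{d\le n\},\qquad b^2d^2n^{-1}1\{d\le n\}.
\]
Since $b(d\wedge n)\le n(d\wedge b)$, each is at most $2\min\{b^2d,n(d\wedge b)^2\}$. The cumulant term thus contributes $O(\Theta)$.

The first product in \eqref{eq:c} is $O((1+|u|)^{-\tau}(1+|v-t|)^{-\tau})$, and $d\le1+|t|+|u|+|v-t|$. It contributes $O(b^2)$ to $T_2+T_3$. Its contribution to $T_1$ is at most a constant times
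\[
b^2+b\sum_{h\ge1}(h\wedge n)h^{-\tau}\le b^2+\Theta .
\]
The second product is handled by exchanging $u$ and $v$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:mse} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
By Lemma~\ref{lem:matrix} and the absolute summability of $R$,
\[
\E\hat\Sigma_{w,ij}=\sum_kw(k)\Big(1-\frac{|k|}n\Big)R_{ij}(k)+O\Big(\frac bn\Big)=\Sigma_{ij}+\beta_{w,ij}+O\Big(\frac bn\Big).
\]
Next,
\[
\mathcal G(w,w)=V_{ij}\sum_tw(t)^2-\frac12\sum_x\rho(x)\sum_t\big(w(t+x)-w(t)\big)^2 .
\]
The last inner sum is at most $\min(Wx^2,8W^2b)\lesssim(|x|\wedge b)^2$, so the second term is $O(\Lambda_2(b))$. By \eqref{eq:count}, also $|\mathcal K(w,w)|\lesssim\Lambda_2(b)$. Lemma~\ref{lem:cov} now gives the variance, and adding the squared bias gives the MSE.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $0<R_{ii}(k+1)\le\varrho R_{ii}(k)$ for $k\ge0$,
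\[
-\beta_{w_b,ii}=2\sum_{h\ge1}\min(1,2h/b)R_{ii}(b/2+h)\asymp R_{ii}(b/2+1)/b .
\]
Also $R_{ii}(k)^{1/k}\to\varrho$, so $\beta_{w_b,ii}^2=\varrho^{b(1+o(1))}$. With $\gamma=8\Sigma_{ii}^2/3$, Theorem~\ref{thm:mse} gives
\[
n\mathcal M_n(b)=n\beta_{w_b,ii}^2+\gamma b+O(1+b^2/n).
\]
Let $\ell=\log n/\log(1/\varrho)$ and fix $\eta\in(0,1)$. For large $n$ and $b\in\mathcal B_n$, the right side exceeds $n^{\eta/2}$ when $b\le(1-\eta)\ell$. It is always at least $\gamma b(1+o(1))$, and it equals $\gamma b(1+o(1))$ when $b\ge(1+\eta)\ell$. This proves both asymptotic equivalences.

If $\mu(\{\varrho\})>0$, put $b_1=(\log n-2\log\log n)/\log(1/\varrho)$. For $b\sim\ell$ we have $n\beta_{w_b,ii}^2\asymp\varrho^{b-b_1}$. Hence $n\mathcal M_n(b)-\gamma b_1$ is bounded when $b-b_1$ is bounded, and tends to infinity when $|b-b_1|\to\infty$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:exact} and Proposition~\ref{prop}}

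Write $\nabla f(b)=f(b+q)-f(b)$, $z=w_{b+q}-w_b$, and $y=w_{b+q}+w_b$. These windows have width $b+q$, and
\begin{equation}\label{eq:z}
|z(t)|\lesssim\frac{|t|\wedge b}{b^2},\qquad \sum_t|\Delta_2y(t)|\lesssim\frac1b,\qquad \sum_t|\Delta_1z(t)|\lesssim\frac1b .
\end{equation}
The first bound holds because $\varphi$ is Lipschitz, and the second because $\varphi$ has finitely many kinks. For the third, $\Delta_1z$ is $O(b^{-2})$ except at $O(1)$ points near the kinks, where it is $O(b^{-1})$.

\begin{lemma}\label{lem:inc}
Let Assumption~\ref{ass} hold with $\tau>2$, and let $b\asymp n^{1/3}$. Then
\begin{enumerate}
\item[(i)] $\nabla\Var(\hat\Sigma_{ij}(b))=SV_{ij}q/n+\mathcal K(z,y)/n+O(\Lambda_2(b)b^{-5})$, and $|\mathcal K(z,y)|\lesssim\Lambda_3(b)b^{-2}$;
\item[(ii)] $\nabla\{\text{Bias}(\hat\Sigma_{ij}(b))^2\}=C^2\Gamma_{ij}^2\nabla b^{-2}+O(b^{-1-\tau}+b^{-5})$;
\item[(iii)] $\|\nabla\hat\Sigma_{ij}(b)\|_2\lesssim b^{-2}$.
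\end{enumerate}
Part (ii) uses only the bound on the covariances.
\end{lemma}

\begin{proof}
(i) By linearity in the window, the increment equals $\Cov(\hat\Sigma_{z,ij},\hat\Sigma_{y,ij})$. The error in Lemma~\ref{lem:cov} is $O(b/n^2)=O(b^{-5})$. The bound on $\mathcal K(z,y)$ follows from \eqref{eq:count}, \eqref{eq:z}, and $|t|\le d$. Since $z$ and $y$ are even,
\[
\mathcal G(z,y)=V_{ij}\sum_tz(t)y(t)+\frac12\sum_x\rho(x)\sum_tz(t)\{y(t+x)-2y(t)+y(t-x)\}.
\]
The expression in braces equals $\sum_h(|x|-|h|)_+\Delta_2y(t+h)$. By \eqref{eq:z}, the last sum over $t$ is therefore $O(x^2/b^2)$. It is also $O(1)$, so the second term is $O(\Lambda_2(b)b^{-2})$. Finally, $\sum_tz(t)y(t)=\nabla\sum_tw_b(t)^2=Sq+O(b^{-2})$ by \eqref{eq:window}.

(ii) Let $U_k=Y_1+\dots+Y_k$. Then
\[
v(k):=\E U_kU_k^T=k\Sigma+\Gamma+\delta(k),\qquad \delta(k)=\sum_{|x|>k}(|x|-k)R(x).
\]
Here $\delta(k)=O((1+k)^{2-\tau})$ and $\delta(k+1)-\delta(k)=O((1+k)^{1-\tau})$. For a batch sum $U=U_{l+k}-U_l$, polarization gives
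\[
\E(UU_n^T+U_nU^T)=v(l+k)-v(l)+v(n-l)-v(n-l-k).
\]
Expand $(nk)^{-1}\E(U-kU_n/n)(U-kU_n/n)^T$ and sum over $l$. This yields the exact formula
\begin{align*}
\E\hat\Sigma_B(k)={}&\Big(1-\frac{k-1}n\Big)\Big[\Big(1-\frac kn\Big)\Sigma+\frac{\Gamma+\delta(k)}k+\frac{k(\Gamma+\delta(n))}{n^2}\Big]\\
&+\frac2{n^2}\sum_{l=0}^{k-1}\big(\delta(l)-\delta(n-l)\big).
\end{align*}
Hence $\E\hat\Sigma_B(k)-\Sigma-\Gamma/k+2k\Sigma/n$ equals
\[
\Big(1-\frac{k-1}n\Big)\frac{\delta(k)}k+\frac{\Sigma-\Gamma}n+\frac\Gamma{nk}+\frac{k(k-1)}{n^2}\Sigma+O\Big(\frac k{n^2}\Big).
\]
Take $k=hb/q$ and sum with weights $c_h$. For a constant $\gamma$ free of $b$ and $n$,
\begin{equation}\label{eq:bias}
\text{Bias}(\hat\Sigma_{ij}(b))=\frac{C\Gamma_{ij}}b-\frac{\gamma b}n+e(b),\qquad |e(b)|+b|\nabla e(b)|\lesssim b^{1-\tau}+b^{-3}.
\end{equation}
The square of the bias is
\[
\frac{C^2\Gamma_{ij}^2}{b^2}-\frac{2C\Gamma_{ij}\gamma}n+\frac{\gamma^2b^2}{n^2}+e(b)\Big(\frac{2C\Gamma_{ij}}b-\frac{2\gamma b}n+e(b)\Big).
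\]
The second term does not depend on $b$, and the third has increment $O(b^{-5})$. The last bracket is $O(b^{-1})$ and has increment $O(b^{-2})$. This proves (ii).

(iii) The mean of $\nabla\hat\Sigma_{ij}(b)=\hat\Sigma_{z,ij}$ is $O(b^{-2})$ by \eqref{eq:bias}. By \eqref{eq:z}, Theorem~\ref{thm:mse} applies to the window $bz$. So the variance of $\hat\Sigma_{z,ij}$ is $O(b^{-2}\cdot b/n)=O(b^{-4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $f_n(x)=C^2G/x^2+SVx/n$. Since $\Lambda_2(b)=o(b)$, Theorem~\ref{thm:mse} and \eqref{eq:window} give
\begin{equation}\label{eq:first}
\max_{b\in\mathcal B_n}|\mathcal M_n(b)/f_n(b)-1|\to0 .
\end{equation}
Also $f_n(xb_{opt})/f_n(b_{opt})=(x^{-2}+2x)/3$. Therefore $b^*/b_{opt}\to1$, and $b^*\pm q\in\mathcal B_n$ for large $n$.

For $b\asymp n^{1/3}$ we have $\epsilon_n\asymp\Lambda_3(b)/b\gtrsim b^{-1}+b^{3-\tau}$. Lemma~\ref{lem:inc} and Taylor's formula give
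\begin{equation}\label{eq:second}
\nabla\mathcal M_n(b)=\nabla f_n(b)+O(\epsilon_nb^{-4})=qf_n'(b+q/2)+O(\epsilon_nb^{-4}).
\end{equation}
For $x/b_{opt}\in[1/2,2]$, the derivative $f_n'(x)=(SV/n)\{1-(b_{opt}/x)^3\}$ equals $x-b_{opt}$ times a positive factor of order $n^{-4/3}$. By optimality, $\nabla\mathcal M_n(b^*)\ge0\ge\nabla\mathcal M_n(b^*-q)$. Thus
\[
b^*+q/2-b_{opt}\ge-O(\epsilon_n),\qquad b^*-q/2-b_{opt}\le O(\epsilon_n).
\]
Every estimate used depends on the process only through $K$, $\tau$, and lower bounds for $G$ and $V$. If $\tau>3$, then $\epsilon_n=o((\log n)^{-1/2})$. For large $n\in\mathcal N$, the only multiple of $q$ satisfying the bound is then $b^\circ$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
It suffices to check that \eqref{eq:first} and \eqref{eq:second} persist.

(a) The estimator equals $\chi\hat\Sigma_B(b)-b(\check Y-\bar Y)(\check Y-\bar Y)^T$, where $\chi=n/(n-b+1)$. We can write $(n-b+1)(\check Y-\bar Y)$ as a combination of the first $b$ and last $b$ values of $Y_t-\bar Y$, with coefficients bounded by one. By \eqref{eq:count}, a combination of $k$ consecutive $Y_t^{(i)}$ with bounded coefficients has fourth moment $O(k^2+k\Lambda_2(k))=O(k^2)$. So the entries of the subtracted matrix have $L^2$ norm $O(b^2/n^2)$.

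The whole change to the estimator is thus $O(b/n)$ in $L^2$, which preserves \eqref{eq:first}. Now let $b\asymp n^{1/3}$. The subtracted matrix changes the MSE by $O(b^{-5})$. Multiplication by $\chi$ preserves \eqref{eq:bias}, with a different $\gamma$, and changes the variance increment by $O(b/n^2)$. So \eqref{eq:second} is preserved.

(b) By maximal coupling \citep{goldstein}, the chain $X'$ started from $\nu$ can be coupled with a stationary chain $X$ so that $\Pr(X_t'\ne X_t)\le\|\nu P^t-F\|_{TV}\lesssim t^{-\xi}$ for all $t$. Put $D_t=Y_t'-Y_t$. H\"older's inequality gives $\|D_t^{(i)}\|_4\lesssim t^{-\tau/4}$, so $\sum_tt\|D_t^{(i)}\|_4<\infty$.

Let $w$ have width $b\le n/2$, and put $|w|_*=\sum_t|\Delta_1w(t)|\ge\|w\|_\infty$. Then \eqref{eq:A} implies
\[
\sum_t|A_{st}|\lesssim s|w|_*,\qquad \sum_s\Big|(A\mathbf 1)_s-\sum_kw(k)\Big|\lesssim b^2|w|_* .
\]
For the first bound with $s\le b$, use $\sum_{t>s}|w(t-s)-w(t)|\le s|w|_*$. For $s>b$, use the row sum bound. In the second sum, only $O(b)$ terms are nonzero.

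Let $Q_w=\hat\Sigma'_{w,ij}-\hat\Sigma_{w,ij}$. Then $nQ_w$ is a sum of two terms of the form
\[
D^THAHU=D^TAHU-\bar D\,(A\mathbf 1)^THU,
\]
where $D$ is a coordinate of the difference process and the entries of $U$ are bounded in $L^4$. Since $\mathbf 1^TH=0$ and $\|\bar D\|_4\lesssim1/n$, we get $\|Q_w\|_2\lesssim|w|_*(1/n+b^2/n^2)$. This preserves \eqref{eq:first}.

For $b\asymp n^{1/3}$, put $Q=Q_{w_b}$ and $Z=\hat\Sigma_{ij}(b)-\Sigma_{ij}$. By \eqref{eq:z} and Lemma~\ref{lem:inc}(iii), the $L^2$ norms of $Z,\nabla Z,Q,\nabla Q$ are $O(b^{-1}),O(b^{-2}),O(b^{-3}),O(b^{-4})$, respectively. The change in the MSE is $\E\{Q(2Z+Q)\}$, so its increment is $O(b^{-5})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:data}}

The pilots $\tilde\Sigma$ and $-\tilde\Gamma/m$ are generalized OBM estimators with windows $1\{|k|<m\}$ and $(|k|/m)1\{|k|<m\}$. Theorem~\ref{thm:mse}, applied with sample size $N$, gives
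\[
\|\tilde\Sigma_{ij}-\Sigma_{ij}\|_2+\|\tilde\Gamma_{ij}-\Gamma_{ij}\|_2\lesssim m^{2-\tau}+m\sqrt{m/N}\lesssim\zeta_n .
\]
The coefficient of $n^{1/3}$ in \eqref{eq:bopt} is smooth near the true $(\Sigma,\Gamma)$. Let $0<u_n=o(n^{1/3})$, and let $\pi_n$ be the probability that the estimate from one segment misses $b_{opt}$ by more than $u_n$. Chebyshev's inequality gives $\pi_n\lesssim(n^{1/3}\zeta_n/u_n)^2$.

On the event $\mathcal E=\{|\tilde b-b_{opt}|>u_n\}$, at least half of the segments miss. So $\Pr(\mathcal E)\le2\pi_n$ by Markov's inequality. Taking $u_n$ to be a large multiple of $n^{1/3}\zeta_n$ and using Theorem~\ref{thm:exact} proves (a).

In the setting of Lemma~\ref{lem:mix}, apply the Markov property across each of the gaps. The joint law of the $J$ retained segments is then within $JN^{-\xi}\E_FM$ of the product of their laws in total variation. If $\pi_n\to0$, it follows that
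\begin{equation}\label{eq:tail}
\Pr(\mathcal E)\le(4\pi_n)^{J/2}+JN^{-\xi}\E_FM\lesssim n^{-\xi}(\log n)^{\xi+1}.
\end{equation}

For (b), the stated $m$ gives $n^{1/3}\zeta_n\lesssim1/\log n$, because $\tau>5$. Take $u_n=(\log n)^{-1/2}$, so that $\pi_n\to0$. Outside $\mathcal E$, we have $\hat b=b^\circ=b^*$ for large $n\in\mathcal N$. For all large $n$, outside $\mathcal E$ both $\hat b$ and $b^*$ are multiples of $q$ within $q/2+o(1)$ of $b_{opt}$, so they differ by at most $q$.

For (c), take $u_n=n^{1/3}\zeta_n^{1/2}$. Again $u_n=o(n^{1/3})$ and $\pi_n\to0$. Put $Q=\hat\Sigma_{ij}(\hat b)-\hat\Sigma_{ij}(b^\circ)$. Outside $\mathcal E$ we have $|\hat b-b^\circ|\le u_n+q$. Summing Lemma~\ref{lem:inc}(iii) over this deterministic range gives
\[
\|Q1_{\mathcal E^c}\|_2\lesssim(u_n+q)n^{-2/3}=o(n^{-1/3}).
\]
The Cauchy--Schwarz inequality gives $|\hat\Sigma_{B,ij}(k)|\le(k/n)\sum_t\|Y_t\|^2$ for every $k$. Since $\hat b\le\sqrt n$, we get $\|Q\|_{r/2}\lesssim\sqrt n$. By H\"older's inequality and \eqref{eq:tail},
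\[
\E(Q^21_{\mathcal E})\lesssim n\Pr(\mathcal E)^{1-4/r}\le n^{1-\tau+o(1)}=o(n^{-2/3}).
\]
Thus $\|Q\|_2=o(n^{-1/3})$. By \eqref{eq:first}, $\mathcal M_n(b^\circ)\sim\mathcal M_n(b^*)\asymp n^{-2/3}$. The triangle inequality completes the proof. \qed

\section{Proofs of Theorems~\ref{thm:shot} and~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:shot}]
In stationarity, the number of living pulses of length $L$ is Poisson$(L\nu_L)$, and
\[
\sum_LL\nu_Lh_L^r=\sum_LL^{1+\xi}\nu_L<\infty .
\]
So finitely many pulses are alive, and the compound Poisson variable $g(X_t)$ has a finite $r$th moment. The state space is countable. Every state communicates with the empty state, which has a self-loop, so the chain is irreducible and aperiodic.

Let $T(x)$ be the greatest length of a pulse in state $x$, with $T=0$ at the empty state. The display shows that $\E_FT^\xi<\infty$. Giving two chains the same future births yields
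\[
\|P^k(x,\cdot)-F\|_{TV}\le1\{T(x)>k\}+F(T>k)\le\big(T(x)^\xi+\E_FT^\xi\big)k^{-\xi}.
\]
This is polynomial ergodicity of order $\xi$.

The process is a linear combination of independent Poisson variables. Its cumulant of even order $s\in\{2,4\}$, at times of span $d$, is therefore $\sum_L\nu_Lh_L^s(L-d+1)_+$. Hence
\[
\kappa\asymp d^{-\sigma},\qquad R(k)\asymp(1+|k|)^{-\sigma'},\qquad \sigma'=\sigma+2\xi/r .
\]
In both cases $\sigma>1$ and $\sigma'>2$. So Assumption~\ref{ass} holds with exponent $\sigma$, and $\Sigma$ and $\Gamma$ are as claimed.

(a) All terms of $\mathcal G(w_b,w_b)$ and $\mathcal K(w_b,w_b)$ are nonnegative. Keeping only $t,u,v\in[b/4,b/2]$ gives $\mathcal K(w_b,w_b)\gtrsim b^{3-\sigma}$. The error in Lemma~\ref{lem:cov} is $O(b^2n^{-\sigma})=o(b^{3-\sigma}/n)$, uniformly over $\mathcal B_n$. This gives the lower bound on the variance, and Theorem~\ref{thm:mse} gives the upper bound. The bias is $(\Gamma+o(1))/b+O(b/n)$. So $\mathcal M_n(b)\asymp b^{-2}+b^{3-\sigma}/n$ uniformly over $\mathcal B_n$, and $b^*\asymp n^{1/(5-\sigma)}$.

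(b) Theorem~\ref{thm:exact}, with exponent $\sigma$, gives the upper bound and $b^*\sim b_{opt}$. For the Bartlett window, $y\ge0$ and $z(t)=|t|\,1\{|t|\le b\}/(b(b+1))\ge0$. Keeping the same triples as in (a) gives $\mathcal K(z,y)\gtrsim b^{2-\sigma}$.

Apply Lemma~\ref{lem:inc}(i) with exponent $\sigma$ and Lemma~\ref{lem:inc}(ii) with exponent $\sigma'$. All the error terms are $o(b^{-1-\sigma})$. For $b\asymp n^{1/3}$ and some $c>0$, it follows that
\[
\nabla\mathcal M_n(b)\ge f_n'(b+1/2)+cb^{-1-\sigma}.
\]
The left side is at most zero at $b=b^*-1$. Hence $b_{opt}-b^*\gtrsim n^{(3-\sigma)/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method \citep[Chapter 2]{tsybakov}. Let $e_t,e_t'$ be independent standard normal variables, and let $m=\lceil n^{1/(2\tau-1)}\rceil$. Consider
\[
Y_t^0=e_t+\tfrac12e_{t-1},\qquad Y_t^1=Y_t^0+\tfrac12m^{-(\tau+1)/2}\sum_{h=1}^me'_{t-h}.
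\]
The second process is also a finite-order Gaussian moving average in law. Its autocovariance exceeds that of the first by $m^{-\tau-1}(m-|k|)_+/4\le(1+|k|)^{-\tau}/4$. So both satisfy Assumption~\ref{ass} with $K$ free of $n$.

The first process has $\Sigma=9/4$ and $\Gamma=-1$. For the second, $\Sigma$ is larger by $m^{1-\tau}/4$ and $|\Gamma|$ is larger by $m^{-\tau}(m^2-1)/12$. The two values of $b_{opt}$ therefore differ by an amount of order
\[
n^{1/3}m^{2-\tau}\asymp n^{(5-\tau)/(6\tau-3)}.
\]
This is of larger order than $1+\epsilon_n$, because $\tau<5$ and $(5-\tau)-(3-\tau)(2\tau-1)=2(\tau-2)^2>0$. By the uniformity in Theorem~\ref{thm:exact}, the two values of $b^*$ differ by the same order.

Let $T_0,T_1$ be the two $n\times n$ covariance matrices. Then $T_0\succeq I_n/4$, and the squared Frobenius norm of $T_1-T_0$ is at most $nm^{1-2\tau}/8\le1/8$. Let $x_l\ge0$ be the eigenvalues of $T_0^{-1/2}(T_1-T_0)T_0^{-1/2}$. The Kullback--Leibler divergence of the second law from the first is
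\[
\frac12\sum_l\{x_l-\log(1+x_l)\}\le\frac14\sum_lx_l^2\le\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. For small $c$, the two events on which $\check b$ is within $c\,n^{(5-\tau)/(6\tau-3)}$ of the respective $b^*$ are disjoint. Their probabilities under the respective laws sum to at most $3/2$. So one of the two failure probabilities is at least $1/4$.
\end{proof}

\end{document}
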